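# Functional Multi Layer Perceptrons With Kinks: Worst-Case Optimal Training From a Budget of Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Rossi, Conan-Guez and Fleuret proved that the parameters of a functional Multi Layer Perceptron (MLP) can be estimated consistently from sampled curves, in an iterated limit and without a rate. We determine the worst-case rate, in terms of the total number $N$ of measurements, when the activation has kinks, as ReLU does. We consider a fixed network of any depth with a compact parameter set. Its weight functions are bounded and Lipschitz in the parameters, and its activation is Lipschitz with finitely many smooth pieces. Responses are bounded and measurements are sub-Gaussian. We construct strongly consistent estimators whose excess quadratic risk is $O(\log N\sqrt{\log\log N/N})$ when the number of points on each curve is set in advance, and $O(\log N/\sqrt N)$ when it is chosen sequentially. For every such activation with at least one kink, a one-neuron network shows that neither rate can be improved.**

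## I. Introduction

A growth curve or a temperature record is known only through finitely many measurements, and each measurement has a cost. Anyone who trains a network on such data must therefore choose between observing many curves coarsely and observing a few curves accurately.

The functional MLP of Rossi, Conan-Guez and Fleuret [1] integrates the input curve against parametric weight functions, then applies an ordinary MLP. In training, the integrals are replaced by averages over random points. Theorem 1 of [1] states that, with $n$ curves and at least $m$ points on each, the empirical minimizer satisfies $\lim_n\lim_m d(\widehat w_n^m,W^*)=0$ almost surely, where $W^*$ is the set of optimal parameters (see also [2]). This gives no rate and no rule for sharing measurements among curves. Later work on functional networks, such as [3], [4], develops other architectures and their approximation and generalization properties.

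The closest quantitative results come from conditional stochastic optimization, of which this training problem is an instance. For a Lipschitz activation, the bound of Hu, Chen and He [5] gives the estimator of [1] an excess risk of order $N^{-1/4}$, up to logarithms, with $N$ measurements in total. Multilevel Monte Carlo [6] evaluates the risk of *one* network to accuracy $\epsilon$ with $O(\epsilon^{-2}\log^2(1/\epsilon))$ measurements [7, section 1.1]. Multilevel methods for optimization are studied in [8], [9]. Combining the multilevel bound with a median and a union bound over the parameters gives the rate $(\log N)^{3/2}/\sqrt N$, which we take as the benchmark.

Antithetic differences improve the multilevel bound for smooth functions, and for kinked functions when little probability lies near the kink [10], [11]. That condition is restrictive in training, because it has to hold for every parameter value. Adaptive sampling near a kink or a threshold is studied in [12]. Its minimax cost for one scalar nested expectation is studied in [13] and in work cited there, which covers the absolute value. We claim nothing new for that evaluation problem. In training, a curve may be close to a kink for some parameters and far from it for others, and one set of measurements must serve them all.

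In this paper we improve on the benchmark for piecewise smooth networks of any depth, with no condition on the probability near the kinks. We prove matching worst-case lower bounds both for fixed and for sequential designs. The two rates differ by a factor $\sqrt{\log\log N}$. To our knowledge, both are new.

The estimators use multilevel antithetic differences [6], [10], the median of repeated estimates [14], and the multiplicative weights of boosting [15]. Our additions are a rounding of the activation pattern and a stopping rule that serves all parameters together. The lower bounds use mixtures with matching low moments, as in [16], and a reduction to coins of unknown bias, a setting studied for adaptive algorithms in [17].

Section II describes the model and the training method. Section III states the results and section IV concludes. Sections V and VI contain the proofs.

## II. Functional Multi Layer Perceptrons

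### A. Model

Let $\mu$ be a probability measure on the domain of the curves. For a curve $g$ and a parameter $w$, set

$$\theta(g,w)=\int F(w,x)g(x)\,d\mu(x)\in\mathbb R^p,\qquad H(g,w)=\Phi_w(\theta(g,w)). \tag{1}$$

Here $F=(F_1,\dots,F_p)$ collects the weight functions. The map $\Phi_w$ is a numerical feedforward network with a fixed graph, activation $T$ and an affine output. Its weights and biases are coordinates of $w$ or constants. The model of [1] is $\Phi_w(\theta)=\sum_i a_iT(b_i+\theta_i)$. We make two assumptions on the network.

**(H1)** The parameter set $W\subset\mathbb R^d$ is compact. The function $F$ is bounded, measurable in $x$, and Lipschitz in $w$ uniformly in $x$.

**(H2)** The activation $T$ is Lipschitz. Finitely many break points $\kappa_1<\kappa_2<\cdots$ cut $\mathbb R$ into closed intervals, on each of which $T$ has a Lipschitz derivative.

A *kink* is a break point at which the one-sided derivatives differ. ReLU, leaky ReLU, hard tanh and SELU satisfy (H2) and have kinks. On a bounded domain, (H1) covers B-spline weight functions and embedded numerical MLP with Lipschitz activations, with parameters in a compact set.

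### B. Measurements

The examples $(G^j,Y^j)$ are independent copies of a pair $(G,Y)$. A measurement of $G$ is a pair $(X,Z)$.

**(H3)** We have $|Y|\le B$. Given the examples, all measurements are independent, and those of a given curve are identically distributed. Given $(G,Y)$, the point $X$ has law $\mu$, and

$$E(Z\mid X,G,Y)=G(X),\qquad E\big(\exp(Z^2/B^2)\mid G,Y\big)\le2 .$$

For a suitable $B$, this covers uniformly bounded curves observed exactly, as in [1], or with Gaussian noise. The curves need not be smooth. The risk is that of the network applied to the complete curve:

$$\lambda(w)=E\big((H(G,w)-Y)^2\big).$$

It is bounded and Lipschitz on $W$. We write $\lambda^*$ for its minimum and $W^*$ for its set of minimizers. We do not assume that the regression function belongs to the model.

A design uses at most $N$ measurements, and a response is revealed with the first measurement of its curve. In a **fixed design**, the number of measurements of each curve is set in advance, as in [1]. In a **sequential design**, the next curve to be measured, new or old, may depend on all earlier observations.

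### C. Activation patterns

Under (H1)–(H3), $\theta(G,w)$ and $H(G,w)-Y$ are uniformly bounded. Let $\ell$ be a Lipschitz function with Lipschitz derivative that equals $z^2$ on the range of $H(G,w)-Y$. Put $f(x)=\ell(\Phi_w(x)-Y)$, leaving $w$ and $Y$ implicit. Then $\lambda(w)=Ef(\theta(G,w))$.

Extend each piece of $T$ to $\mathbb R$ by its tangent lines at the end points. A *state* of a neuron is either one of these extended pieces or one of the constant functions $T(\kappa_i)$. A *pattern* $\sigma$ assigns a state to each neuron. Let $f_\sigma$ be the function obtained from $f$ by replacing each activation by its state, and let $a_{\sigma,\nu}(x)$ be the input of neuron $\nu$ in this modified network. We denote the finitely many functions $a_{\sigma,\nu}-\kappa_i$ by $d_1,\dots,d_Q$. They depend on $w$, but their number $Q$ does not.

For $\tau>0$, the *rounded pattern* $\Pi_\tau(x)$ is built by visiting the neurons in feedforward order. Compute the input $a$ of the current neuron from the states already chosen. If $|a-\kappa_i|\le\tau$ for some $i$, choose the constant $T(\kappa_i)$ with the smallest such $i$. Otherwise choose the piece whose interval contains $a$.

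### D. Training

Fix an integer $L\ge2$ and put $\tau_l=2^{-l/2}$. Let $W_L\subset W$ be a $2^{-L}$-net with $O(2^{dL})$ points. A batch of $m$ measurements of one curve estimates $\theta(G,w)$, for all $w$ at once, by $m^{-1}\sum_iF(w,X_i)Z_i$. The constants $C_1,C_2,V_0$ below are chosen in section V and depend only on the network and on $B$.

*1) Pilots.* A pilot of level $l$ produces an estimate $\widetilde\theta(\cdot)$ and returns the patterns $\sigma_l(w)=\Pi_{\tau_l}(\widetilde\theta(w))$.

The *fixed pilot* uses one batch of size $2^{l+k_0}$, where $k_0\ge0$ is the least integer with $2^{k_0}\ge C_1\log L$.

The *sequential pilot* depends on a probability vector $q$ on $W_L$. Define

$$s_l(x,w)=\sum_{c=1}^Q\Big(\frac{\tau_l}{d_c(x)}\Big)^2\mathbf 1\{|d_c(x)|>\tau_l\}\le Q .$$

This score is large when some neuron has narrowly escaped rounding. For $k=0,1,\dots$, draw a new batch of size $2^{l+k}$, giving an estimate $\widetilde\theta_k$. Stop at the first $k$ such that

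$$\sum_{w\in W_L}q(w)\,s_l(\widetilde\theta_k(w),w)\le 2^k/L, \tag{2}$$

and take $\widetilde\theta=\widetilde\theta_k$.

*2) Rounds.* For each $l=0,\dots,L$, take $2^{L-l}$ new curves. On each of them, run a pilot of level $l$ and, if $l\ge1$, a separate pilot of level $l-1$. Then draw a new batch of size $2^l$. Let $\widehat\theta$ be its estimate, and let $\widehat\theta',\widehat\theta''$ be the estimates from its two halves. Set $D_0(w)=f_{\sigma_0}(\widehat\theta)$ and

$$D_l(w)=f_{\sigma_l}(\widehat\theta)-\tfrac12\big(f_{\sigma_{l-1}}(\widehat\theta')+f_{\sigma_{l-1}}(\widehat\theta'')\big),\qquad l\ge1,$$

where everything is evaluated at $w$. With a bar denoting the average over the curves of a level, the round returns

$$\widehat\lambda(w)=\sum_{l=0}^L\overline{D_l(w)},\qquad \widehat V(w)=\sum_{l=0}^L2^l\,\overline{D_l(w)^2}.$$

*3) Aggregation.* Run $R=8(d+1)L+1$ rounds. The fixed design uses fixed pilots throughout.

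The sequential design uses sequential pilots. In round $t$ it takes

$$q_t(w)\propto\exp\sum_{t'<t}\beta_{t'}(w),\qquad \beta_t(w)=\mathbf 1\{\widehat V_t(w)>V_0\}.$$

Parameters that were poorly served thus receive more attention later. A round that would exceed $C_2L2^L$ measurements is aborted at that point, and we then set $\widehat\lambda_t=\beta_t=0$.

The estimator minimizes over $W_L$ the median of $\widehat\lambda_1(w),\dots,\widehat\lambda_R(w)$. For a suitable constant $C_3$, it uses at most $C_3L^22^L\log L$ measurements in the fixed design and at most $C_3L^22^L$ in the sequential one. We define $\widehat w_N$ as the estimator for the largest $L$ whose bound does not exceed $N$. Budgets with the same $L$ share the same estimator.

## III. Theoretical results

Both results involve the rate

$$\rho_N=\begin{cases}\log N\,\sqrt{\dfrac{\log\log N}{N}}&\text{for fixed designs,}\\[2mm] \dfrac{\log N}{\sqrt N}&\text{for sequential designs.}\end{cases}$$

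### A. Consistency with a rate

**Theorem 1.** *Assume (H1)–(H3). For each type of design there is a constant $C$, depending only on the network and on $B$, such that for $N\ge C$ the estimator $\widehat w_N$ uses at most $N$ measurements and*

$$P\big(\lambda(\widehat w_N)-\lambda^*>C\rho_N\big)\le C\rho_N^2,\qquad E\lambda(\widehat w_N)-\lambda^*\le C\rho_N .$$

*Moreover, almost surely, $\lambda(\widehat w_N)-\lambda^*=O(\rho_N)$ and*

$$\lim_{N\to\infty}d(\widehat w_N,W^*)=0 .$$

*Proof:* See section V. ■

The iterated limit of [1] is thus replaced by a single limit in the number of measurements actually taken, with a finite sample bound that is uniform over the data distribution. This requires a different estimator, and Lipschitz and boundedness assumptions where [1] asks for continuity and domination.

### B. Optimality

Let $\kappa$ be a kink of $T$, and let $\mu$ be uniform on $[-1,1]$. Consider the one-neuron network

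$$H(g,w)=T\Big(\kappa+\int\big(2+2(x-w)_+\big)g(x)\,d\mu(x)\Big),\qquad w\in W=[\tfrac14,\tfrac34]. \tag{3}$$

Its weight function is an embedded ReLU unit with a trainable knot, and it satisfies (H1).

**Theorem 2.** *Let $T$ satisfy (H2) and have a kink $\kappa$, and let $B\ge2+|T(\kappa)|$. There is $c>0$ such that the following holds for the network (3), for each type of design and for all large $N$. For every design of that type with at most $N$ measurements and every estimator $\widehat w\in W$, possibly randomized, some distribution satisfying (H3) gives*

$$P\big(\lambda(\widehat w)-\lambda^*\ge c\rho_N\big)\ge\tfrac12 .$$

*The distribution can be chosen with $|G|\le1$, a constant response and noiseless measurements. The bound remains true if the learner also chooses the measurement points.*

*Proof:* See section VI. ■

In practical terms, an excess risk $\epsilon$ requires, in the worst case, of order $\epsilon^{-2}\log^2(1/\epsilon)$ sequential measurements. If the counts are set in advance, an additional factor $\log\log(1/\epsilon)$ is necessary and sufficient. These orders are the same for every activation satisfying (H2) that has a kink.

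## IV. Conclusion

Under (H1)–(H3), functional MLP with kinked activations can be trained at the rate $\log N\sqrt{\log\log N/N}$ from a fixed design and at the rate $\log N/\sqrt N$ from a sequential one. Both rates are optimal over this class of networks and distributions.

The optimality is a worst-case statement. The lower bound uses rough curves and a trainable knot, so smooth curves or weight functions in a fixed basis may allow faster rates. We claim no optimality for activations without kinks. Finally, the results count measurements only: the constants can grow exponentially with the size of the network, and the estimator searches a net of $W$.

## V. Proof of theorem 1

Constants $C,c>0$ depend only on the network and on $B$, and may change from line to line. We write $\theta(w)=\theta(G,w)$, and $E_G,P_G$ for conditioning on $(G,Y)$.

### A. Preliminary bounds

**Lemma 1.** *The estimate $\widehat\theta$ from a batch of size $m$ satisfies, for all $z\ge0$,*

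$$P_G\Big(\sup_{w\in W}|\widehat\theta(w)-\theta(w)|>z/\sqrt m\Big)\le C\exp(-cz^2).$$

*Proof:* Given $(G,Y)$, the vector $F(w,X)Z$ has mean $\theta(w)$. Its coordinates have sub-Gaussian norm at most $C$, and their increments have sub-Gaussian norm at most $C|w-w'|$. The same bounds hold for $\sqrt m(\widehat\theta-\theta)$.

Dudley's inequality [18, Theorem 8.1.6] bounds the oscillation of such a process by $C(\mathcal I+z\operatorname{diam}W)$ with probability at least $1-2\exp(-z^2)$. Here $\mathcal I$ is the integral of the square root of the metric entropy of $W$, which is finite because $W$ is a bounded subset of $\mathbb R^d$. Adding the deviation at one fixed $w$ proves the lemma. ■

**Lemma 2.** *The following hold uniformly in $w$, $Y$ and $\sigma$.*

*(a) The functions $f$, $f_\sigma$, $\nabla f_\sigma$ and $d_c$ are Lipschitz on $\mathbb R^p$, with a common constant $C_0\ge1$.*

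*(b) For all $x,\widetilde x,\theta\in\mathbb R^p$,*

$$|f_{\Pi_\tau(\widetilde x)}(x)-f(\theta)|\le C\big(\tau+|\widetilde x-\theta|+|x-\theta|\big).$$

*(c) For given $w$, the pattern $\Pi_\tau(x)$ is determined by which of the three sets $(-\infty,-1)$, $[-1,1]$, $(1,\infty)$ contains each $d_c(x)/\tau$.*

*Proof:* The states and $\ell$ are Lipschitz with Lipschitz derivatives, $T$ is Lipschitz, and the weights are bounded. This gives (a) by composition.

Under the pattern $\Pi_\tau(\widetilde x)$ and at the point $\widetilde x$, the output of each neuron differs by at most $C\tau$ from $T$ applied to its input. Induction over the neurons gives $|f_{\Pi_\tau(\widetilde x)}(\widetilde x)-f(\widetilde x)|\le C\tau$. Together with (a), this proves (b).

Statement (c) also follows by induction, since $a_{\sigma,\nu}$ depends only on the states of the neurons preceding $\nu$. ■

Define $\omega(z)=\min(z^2,z^{-2})$, with $\omega(0)=0$, and

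$$a_l(w)=\sum_{c=1}^Q\omega\big(d_c(\theta(w))/\tau_l\big),\qquad \sigma_l^*(w)=\Pi_{\tau_l}(\theta(w)).$$

Summing geometric series gives, for every curve and every $w$,

$$\sum_{l\ge0}a_l(w)\le4Q. \tag{4}$$

This bound takes the place of a density condition near the kinks.

If $\sigma_l^*\ne\sigma_{l-1}^*$, lemma 2(c) shows that some $|d_c(\theta)|/\tau_l$ lies in $(1,\sqrt2]$. Hence

$$\mathbf 1\{\sigma_l^*(w)\ne\sigma_{l-1}^*(w)\}\le2a_l(w). \tag{5}$$

### B. The pilots

For a pilot of level $l$, put

$$\zeta=\frac{C_0}{\tau_l}\sup_w|\widetilde\theta(w)-\theta(w)|,\qquad U_l(w)=E_G\big((1+\zeta)^2\mathbf 1\{\sigma_l(w)\ne\sigma_l^*(w)\}\big).$$

We write $\langle q,h\rangle=\sum_wq(w)h(w)$.

**Lemma 3.** *If $C_1$ is large enough, both pilots satisfy $E_G\zeta^4\le C$. The fixed pilot satisfies $U_l(w)\le C(a_l(w)+1/L)$ for every $w$. For every $q$, the sequential pilot satisfies*

$$\langle q,U_l\rangle\le C\big(\langle q,a_l\rangle+1/L\big),$$

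*and the conditional expectation of its number of measurements is at most $C2^l(1+L\langle q,a_l\rangle)$.*

*Proof:* We first prove two deterministic inequalities, valid for the estimate from any batch. Fix $w$ and abbreviate $s=s_l(\widetilde\theta(w),w)$. Put $z_c=d_c(\theta)/\tau_l$ and $\widetilde z_c=d_c(\widetilde\theta)/\tau_l$, so that $|z_c-\widetilde z_c|\le\zeta$.

Suppose $\sigma_l\ne\sigma_l^*$. For some $c$, the numbers $z_c$ and $\widetilde z_c$ lie in different sets of lemma 2(c). There are two cases.

1. If $|z_c|\ge1/2$, we also have $|z_c|\le1+\zeta$, so $\omega(z_c)\ge\frac14(1+\zeta)^{-2}$.
2. If $|z_c|<1/2$, then $\zeta>1/2$ and $1<|\widetilde z_c|\le1+\zeta$, so $s\ge(1+\zeta)^{-2}$.

Therefore

$$(1+\zeta)^2\mathbf 1\{\sigma_l\ne\sigma_l^*\}\le(1+\zeta)^4\big(4a_l+s\,\mathbf 1\{\zeta>\tfrac12\}\big). \tag{6}$$

Next, if $\zeta\le1/2$ and $|\widetilde z_c|>1$, then $1/2<|z_c|\le2|\widetilde z_c|$, which gives $\widetilde z_c^{-2}\le4\omega(z_c)$. Thus

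$$\zeta\le\tfrac12\quad\Longrightarrow\quad s\le4a_l. \tag{7}$$

Let $\zeta_k$ be the value of $\zeta$ for a batch of size $2^{l+k}$. Lemma 1 gives

$$E_G\zeta_k^4\le C4^{-k},\qquad \gamma_k:=E_G\big((1+\zeta_k)^4\mathbf 1\{\zeta_k>\tfrac12\}\big)\le C\exp(-c2^k). \tag{8}$$

For the fixed pilot, choose $C_1$ so that $\gamma_{k_0}\le C/L$. Its bounds follow from (6), (8) and $s\le Q$.

For the sequential pilot, regard all batches as drawn in advance, and let $k^*$ be the stopping index. It is finite because $s\le Q$. We have $E_G\zeta^4\le\sum_kE_G\zeta_k^4\le C$. Average (6) against $q$ and use (2) at $k^*$:

$$\langle q,U_l\rangle\le C\langle q,a_l\rangle+\frac1L\sum_{k\ge0}2^k\gamma_k\le C\big(\langle q,a_l\rangle+1/L\big).$$

By (7), failure of (2) at index $k$ implies $2^k<4L\langle q,a_l\rangle$ or $\zeta_k>1/2$. The expected number of measurements is therefore

$$2^l\Big(1+\sum_{k\ge0}2^{k+1}P_G(k^*>k)\Big)\le C2^l\big(1+L\langle q,a_l\rangle\big).\qquad■$$

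### C. One round

Consider a round run to completion, with a given $q$ in the sequential case. Put $V(w)=\sum_{l=0}^L2^lED_l(w)^2$.

**Lemma 4.** *For every $w\in W_L$,*

$$E\big(\widehat\lambda(w)-\lambda(w)\big)^2\le2^{-L}(V(w)+C),\qquad E\widehat V(w)=V(w),\qquad\operatorname{Var}\widehat V(w)\le C .$$

*With fixed pilots, $V(w)\le C$ for every $w$, and the round uses at most $CL2^L\log L$ measurements. With sequential pilots, $\langle q,V\rangle\le C$, and the expected number of measurements is at most $CL2^L$.*

*Proof:* Given the curve, the pilots and the final batch are independent, and each half of the final batch has size $2^{l-1}$. The expectations of the $D_l$ therefore telescope:

$$E\widehat\lambda(w)=Ef_{\sigma_L}(\widehat\theta),$$

where $\widehat\theta$ uses $2^L$ measurements. By lemmas 1, 2(b) and 3, this differs from $\lambda(w)$ by at most $C\tau_L$. The curves are independent, so

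$$\operatorname{Var}\widehat\lambda(w)\le\sum_l2^{l-L}ED_l^2=2^{-L}V(w).$$

This proves the first bound.

For $l\ge1$, compare each of the three function values in $D_l$ with $f(\theta)$. The same lemmas give $ED_l^4\le C4^{-l}$. This also holds for $l=0$, since $f(\theta)$ is bounded. Hence

$$\operatorname{Var}\widehat V(w)\le\sum_l4^l2^{l-L}ED_l^4\le C .$$

The identity $E\widehat V=V$ is immediate.

To bound $V$, let $l\ge1$ and write

$$\begin{aligned}D_l={}&(f_{\sigma_l}-f_{\sigma_l^*})(\widehat\theta)+(f_{\sigma_l^*}-f_{\sigma_{l-1}^*})(\widehat\theta)+(f_{\sigma_{l-1}^*}-f_{\sigma_{l-1}})(\widehat\theta)\\&+\Big[f_{\sigma_{l-1}}(\widehat\theta)-\tfrac12f_{\sigma_{l-1}}(\widehat\theta')-\tfrac12f_{\sigma_{l-1}}(\widehat\theta'')\Big].\end{aligned}$$

The first term vanishes when $\sigma_l=\sigma_l^*$. Otherwise lemma 2(b) bounds it by $C(\tau_l(1+\zeta)+|\widehat\theta-\theta|)$. By independence of the pilot and the final batch, its conditional second moment is at most $C2^{-l}U_l$.

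In the same way, the third term contributes at most $C2^{-l}U_{l-1}$, and by (5) the second contributes at most $C2^{-l}a_l$.

Since $\widehat\theta=(\widehat\theta'+\widehat\theta'')/2$ and $\nabla f_{\sigma_{l-1}}$ is Lipschitz, the bracket is at most $C|\widehat\theta'-\widehat\theta''|^2$ in absolute value. It contributes at most $C4^{-l}$. Altogether,

$$2^lE_GD_l^2\le C\big(U_l+U_{l-1}+a_l+2^{-l}\big).$$

Summing over $l$ and using lemma 3 and (4) gives both bounds on $V$.

The cost with fixed pilots follows from their definition. With sequential pilots, the expected cost is at most

$$C2^L\sum_{l=0}^L\big(1+L\,E\langle q,a_l\rangle\big)\le CL2^L,$$

again by (4). ■

### D. Aggregation

Call round $t$ *inaccurate at $w$* if $|\widehat\lambda_t(w)-\lambda(w)|>C_4\,2^{-L/2}$, where $C_4$ is chosen below.

We use the following fact. If $R$ indicators each have conditional mean at most $1/16$ given the past, their sum $\Sigma$ satisfies

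$$E\exp\Sigma\le\Big(1+\frac{e-1}{16}\Big)^R\le e^{R/8},\qquad\text{so}\qquad P(\Sigma\ge R/4)\le e^{-R/8}. \tag{9}$$

In the fixed design, lemma 4 and Chebyshev's inequality show that each round is inaccurate at $w$ with probability at most $1/16$, if $C_4$ is large. Thus (9) applies to the number of inaccurate rounds.

In the sequential design, condition on the rounds before $t$. This fixes $q_t$ and the corresponding function $V_t$. We choose the constants in three steps.

1. By Markov's inequality, choose $C_2$ so that the round is aborted with probability at most $1/32$.
2. Choose $V_0$ so that $E\langle q_t,\beta_t\rangle\le\langle q_t,V_t\rangle/V_0\le1/16$. Take it also large enough that, by Chebyshev's inequality, $V_t(w)>2V_0$ implies $P(\widehat V_t(w)\le V_0)\le1/32$ for the completed round.
3. Choose $C_4$ so that $V_t(w)\le2V_0$ implies that the completed round is inaccurate at $w$ with probability at most $1/32$.

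Whatever the value of $V_t(w)$, the event "round $t$ is inaccurate at $w$ and $\beta_t(w)=0$" then has conditional probability at most $1/16$. So (9) applies to the number of such rounds.

To count the rounds with $\beta_t(w)=1$, let $\Psi_t=\sum_w\exp\sum_{t'\le t}\beta_{t'}(w)$. The definition of $q_t$ gives

$$\Psi_t=\Psi_{t-1}\big(1+(e-1)\langle q_t,\beta_t\rangle\big).$$

By step 2, $E\Psi_R\le|W_L|e^{R/8}$. Consequently

$$P\Big(\max_w\sum_t\beta_t(w)\ge R/4\Big)\le|W_L|e^{-R/8}.$$

For either design, outside an event of probability at most $2|W_L|e^{-R/8}\le C2^{-L}$, every $w\in W_L$ has fewer than $R/2$ inaccurate rounds. The median is then within $C_42^{-L/2}$ of $\lambda(w)$ throughout $W_L$. Since $\lambda$ is Lipschitz,

$$P\big(\lambda(\widehat w_N)-\lambda^*>C2^{-L/2}\big)\le C2^{-L}. \tag{10}$$

Multiplying the cost of a round by $R$ gives the costs stated in section II-D. The choice of $L$ gives $L\asymp\log N$ and $2^{-L/2}\asymp\rho_N$. This proves the probability bound, and the bound in expectation follows because $\lambda$ is bounded.

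The right side of (10) is summable in $L$, and there is one estimator for each $L$. The Borel–Cantelli lemma gives the almost sure rate. Continuity of $\lambda$ and compactness of $W$ then give $d(\widehat w_N,W^*)\to0$. ■

## VI. Proof of theorem 2

In this section, constants depend only on $T$ and $\kappa$, and $N$ is large. Each curve will contain a hidden bias $u$, whose law is perturbed at about $\log N$ scales near the kink. A second part of the curve determines which parameter benefits from the perturbation.

### A. The hidden bias

Set

$$J=\Big\lfloor\tfrac16\log_2N\Big\rfloor,\qquad \alpha=2^{-J},\qquad r_i=2^{-J-i}\quad(1\le i\le J).$$

For a small constant $c_0$, take $\varepsilon=c_0\sqrt{\log J/N}$ for fixed designs and $\varepsilon=c_0/\sqrt N$ for sequential ones. In both cases $\varepsilon J\asymp c_0\rho_N$. Define

$$\pi=\frac12\delta_0+\frac1{4J}\sum_{i=1}^J(\delta_{r_i}+\delta_{-r_i}),\qquad \Delta=\varepsilon\sum_{i=1}^J\frac{\delta_{r_i}+\delta_{-r_i}-2\delta_0}{r_i}.$$

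The signed measure $\Delta$ has total mass zero. Since $r_i\ge N^{-1/3}$, we have $|\Delta|\le\pi/2$ for large $N$. Thus $\pi+\chi\Delta$ is a probability measure whenever $|\chi|\le1$.

Given $u$, let $\xi_1,\xi_2,\dots$ be independent signs with mean $u$, which we call tosses. Write $E_\pi$ for the expectation when $u\sim\pi$, and $E^0,P^0$ when $u=0$. Put

$$\Lambda_t(u)=\prod_{n\le t}(1+u\xi_n),\qquad \varrho_t=\frac{\int\Lambda_t\,d\Delta}{\int\Lambda_t\,d\pi}\in[-\tfrac12,\tfrac12].$$

The likelihood ratio of the first $t$ tosses under $\pi+\chi\Delta$, relative to $\pi$, is $1+\chi\varrho_t$. Under $E_\pi$, the process $\varrho_t$ is a martingale with mean zero.

**Lemma 5.** *For every deterministic $t$,*

$$E_\pi\varrho_t^2\le C\varepsilon^2\frac J{\log J}\,t .$$

*For every bounded stopping time $t$,*

$$E_\pi\varrho_t^2\le C\varepsilon^2J\,E_\pi t .$$

*Proof:* Let $A_i=(\Lambda_t(r_i)+\Lambda_t(-r_i))/2$ and

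$$\bar A=\int\Lambda_t\,d\pi=\frac12+\frac1{2J}\sum_iA_i .$$

A change of measure gives

$$E_\pi\varrho_t^2=4\varepsilon^2E^0\Big[\frac1{\bar A}\Big(\sum_i\frac{A_i-1}{r_i}\Big)^2\Big].$$

Let $I$ be any set of indices, possibly random. We have $\bar A\ge1/2$, and the Cauchy–Schwarz inequality gives

$$\Big(\sum_{i\in I}A_i/r_i\Big)^2\le2J\bar A\sum_{i\in I}A_i/r_i^2 .$$

Therefore

$$E_\pi\varrho_t^2\le16\varepsilon^2E^0\Big[\Big(\sum_{i\notin I}\frac{|A_i-1|}{r_i}+\sum_{i\in I}\frac1{r_i}\Big)^2+J\sum_{i\in I}\frac{A_i}{r_i^2}\Big]. \tag{11}$$

*1) Deterministic $t$.* The case $t=0$ is trivial. For $t\ge1$, take $I=\{i:tr_i^2>\frac12\log J\}$. Since $E^0A_i=1$ and the $r_i$ are geometric,

$$E^0\sum_{i\in I}\frac{A_i}{r_i^2}\le\frac{Ct}{\log J},\qquad\sum_{i\in I}\frac1{r_i}\le C\sqrt t .$$

For $i\notin I$,

$$E^0(A_i-1)^2=\frac{(1+r_i^2)^t+(1-r_i^2)^t}2-1\le\cosh(tr_i^2)-1\le\sqrt J\,\min(1,tr_i^2)^2 .$$

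By Minkowski's inequality, the sum over $i\notin I$ in (11) has $L^2$ norm at most

$$J^{1/4}\sum_i\min(1/r_i,tr_i)\le CJ^{1/4}\sqrt t .$$

Thus (11) is at most $C\varepsilon^2t(\sqrt J+J/\log J)$, which proves the first claim.

*2) Bounded stopping time $t$.* Let $S_n=\xi_1+\dots+\xi_n$ and $\eta_n=\max_{n'\le n}|S_{n'}|+\sqrt n$. Take $I=\{i:r_i\eta_t>1\}$. At time $n$, the value of $A_i$ is

$$A_i(n)=(1-r_i^2)^{n/2}\cosh(S_n\operatorname{artanh}r_i). \tag{12}$$

For $i\notin I$, this gives $|A_i-1|\le Cr_i^2\eta_t^2$. Summing geometric series bounds the squared term in (11) by $C\eta_t^2$.

Let $n_i$ be the first $n$ with $r_i\eta_n>1$. Since $\eta_n$ is nondecreasing, $i\in I$ exactly when $n_i\le t$. We have $|S_{n_i}|\le1/r_i+1$, so (12) gives $A_i(n_i)\le\cosh3$. The process $A_i(n)$ is a martingale under $P^0$, and optional stopping yields

$$E^0\big(A_i(t)\mathbf 1\{n_i\le t\}\big)=E^0\big(A_i(n_i)\mathbf 1\{n_i\le t\}\big)\le C\,P^0(r_i\eta_t>1).$$

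Also $\sum_ir_i^{-2}\mathbf 1\{r_i\eta_t>1\}\le C\eta_t^2$. Hence (11) is at most $C\varepsilon^2JE^0\eta_t^2$.

Doob's inequality and $E^0S_t^2=E^0t$ give $E^0\eta_t^2\le CE^0t$. Finally $E^0t\le2E_\pi t$, because $\pi(\{0\})=1/2$. ■

### B. The curves

Let $K=\lfloor N^{1/15}\rfloor$. Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Draw $\upsilon$ uniformly on $[0,1]$ and independent fair bits $b_0,\dots,b_{K-2}\in\{0,1\}$. Write $\mathcal S=(\upsilon,b)$ and define

$$h(x)=\alpha\sum_{i=0}^{K-2}b_i\,\psi(Kx-\upsilon-i).$$

This function is smooth and supported in $[0,1]$. Since $\alpha K^2\to0$, we have $|h''|\le1$ for large $N$.

For $w\in W$, let $i(w)$ and $z(w)$ be the integer and fractional parts of $Kw-\upsilon$. Then $0\le i(w)\le K-2$, the variable $z(w)$ is uniform on $[0,1)$, and

$$h(w)=\alpha\,b_{i(w)}\psi(z(w)).$$

In particular, the law of $h(w)$ does not depend on $w$. For $v\in W$, put

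$$\chi_v=(2b_{i(v)}-1)\,\mathbf 1\{z(v)\in[\tfrac14,\tfrac34]\}.$$

The distribution $P_v$ of an example is defined as follows.

1. Draw $\mathcal S$, and then draw $u$ from $\pi+\chi_v\Delta$.
2. Cut $[-1,0)$ into $N^2$ equal cells. On these cells, let $G$ take independent values $\pm1$ with mean $u$. On $[0,1]$, let $G=h''$.
3. Let $Y$ be the constant $y=T(\kappa)-\operatorname{sign}\big(T'(\kappa+)-T'(\kappa-)\big)$.

Measurements are noiseless, and (H3) holds. The reference distribution $P_0$ is defined in the same way with $u\sim\pi$.

### C. Separation of the risks

Let $\bar\xi$ be the average of the cell values. Integration by parts gives

$$\int\big(2+2(x-w)_+\big)G(x)\,d\mu(x)=\bar\xi+h(w).$$

Put $\varphi(x)=(T(\kappa+x)-y)^2$. This function is Lipschitz on bounded sets, and $E|\bar\xi-u|\le1/N$. So the risk under $P_v$ satisfies, uniformly in $v$ and $w$,

$$\lambda_v(w)=\lambda_0+E\Big(\chi_v\int\varphi(u+h(w))\,d\Delta(u)\Big)+O(1/N), \tag{13}$$

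where $\lambda_0=E\int\varphi(u+h(w))\,d\pi(u)$ does not depend on $w$.

If $|w-v|\ge1/K$, then $i(w)\ne i(v)$. Given $\upsilon$, the variable $\chi_v$ is then centered and independent of $h(w)$, so the middle term of (13) vanishes.

For $w=v$, the events $\{\chi_v=1\}$ and $\{\chi_v=-1\}$ each have probability $1/4$. On them, $h(v)$ equals $\alpha$ and $0$ respectively. The middle term is therefore

$$\frac14\Big(\int\varphi(\alpha+u)\,d\Delta(u)-\int\varphi(u)\,d\Delta(u)\Big).$$

By the choice of $y$, the derivative of $\varphi$ jumps at $0$ by $\Gamma=2|T'(\kappa+)-T'(\kappa-)|>0$. Near $0$, this derivative is Lipschitz on each side. Since $r_i\le\alpha/2$,

$$\varphi(r_i)+\varphi(-r_i)-2\varphi(0)=\Gamma r_i+O(r_i^2),$$

$$\varphi(\alpha+r_i)+\varphi(\alpha-r_i)-2\varphi(\alpha)=O(r_i^2).$$

The middle term at $w=v$ is thus $-\Gamma\varepsilon J/4+O(\varepsilon\alpha)$. For large $N$, we obtain

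$$|w-v|\ge1/K\quad\Longrightarrow\quad\lambda_v(w)-\min_W\lambda_v\ge\Gamma\varepsilon J/8. \tag{14}$$

### D. Information in the measurements

At most $N$ curves are measured. Reveal their variables $\mathcal S^j$ to the learner in advance; their law does not depend on $v$. A measurement in $[0,1]$, or in a cell already visited, then adds nothing. A measurement in a new cell is a fresh toss with mean $u^j$, however its position was chosen.

Every procedure can therefore be simulated by one that observes $t_j$ tosses of curve $j$, with $\sum_jt_j\le N$. For a fixed design, we supply as many tosses as there are planned measurements, so the $t_j$ are deterministic.

Let $\mathbb P_v$ and $\mathbb P_0$ be the laws of all observations in this experiment, including the learner's randomization. The sampling decisions cancel from the likelihood ratio, which equals $\prod_j(1+\chi_v^j\varrho^j_{t_j})$. Hence

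$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)=\sum_j\mathbb E_v\log\big(1+\chi_v^j\varrho^j_{t_j}\big).$$

Fix $j$. Condition on all the variables $\mathcal S$, on the learner's randomization, and on the complete toss sequences of the other curves. Then $t=t_j$ is a bounded stopping time for the tosses of curve $j$, and $\chi=\chi_v^j$ is a constant. Using $(1+x)\log(1+x)\le x+x^2$ and $E_\pi\varrho_t=0$, the conditional value of term $j$ satisfies

$$E_\pi\big((1+\chi\varrho_t)\log(1+\chi\varrho_t)\big)\le E_\pi\varrho_t^2 .$$

Since $1+\chi\varrho_t\ge1/2$, the quantity $E_\pi t$ is at most twice the conditional expectation of $t_j$ under $\mathbb P_v$. Apply lemma 5, remove the conditioning, and sum over $j$:

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le\begin{cases}C\varepsilon^2NJ/\log J&\text{for fixed designs,}\\ C\varepsilon^2NJ&\text{for sequential designs.}\end{cases}$$

With our choices of $\varepsilon$, both bounds equal $Cc_0^2J$.

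Choose $K'\ge K/4$ points $v\in W$ at mutual distance at least $2/K$. The open intervals of radius $1/K$ around them are disjoint, and $\log K'\ge cJ$. Fano's inequality [19, chapter 2] states that every rule for identifying $v$ has average error probability at least

$$1-\frac{\max_v\mathrm{KL}(\mathbb P_v\|\mathbb P_0)+\log2}{\log K'} .$$

This is at least $1/2$ when $c_0$ is small and $N$ is large. So, for some $v$, we have $|\widehat w-v|\ge1/K$ with probability at least $1/2$. By (14), the excess risk on that event is at least $\Gamma\varepsilon J/8\ge c\rho_N$. ■
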